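\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\floatname{algorithm}{Procedure}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{\left\|#1\right\|_{\rm rms}}
\allowdisplaybreaks

\begin{document}
\title{The Minimax Convergence Rate of Federated Learning over Uplinks with Unequal Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-15mm}

\begin{abstract}
In this paper, the minimax convergence rate of non-convex federated learning (FL) in high dimension is determined, up to universal constants, as a function of the uplink capacities of the devices. In each round, $M$ of $K$ devices participate, and device $k$ uploads $C_k$ bits per model entry. Only the global loss is assumed to be smooth. A framework that combines residual coding with modular aggregation is proposed. With $C_1\le\cdots\le C_K\le1$, its mean squared gradient norm over $T$ rounds is
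\[
\mathcal O\Bigg(\sqrt{\frac{\beta\Delta\sigma^2}{MT}}+\frac{K\beta\Delta}{MT}\max_k\frac{\ln(1+k)}{C_k}\Bigg),
\]
where $\beta$ is the smoothness constant, $\Delta$ is the initial gap, and $\sigma^2$ is the gradient variance. No bound on the gradients or on the data heterogeneity is required. If the heterogeneity is bounded, a faster rate is obtained, in which the weakest links play no role. Both rates are matched by an information-theoretic converse that allows arbitrary interactive encoders with memory. The results improve the convergence theorem of Yun, Oh, Jeon, and Poor under weaker assumptions.
\end{abstract}

\section{Introduction}
Federated learning (FL) trains a model at a parameter server (PS) from data that remain on $K$ devices \cite{McMahan}. In a wireless network, only $M$ devices are active in a round, and device $k$ can upload just $C_k$ bits for each of the $N$ model entries. Because path loss varies across a cell, these capacities may differ by orders of magnitude. We ask how the best possible convergence rate depends on the profile $C_1\le\cdots\le C_K$.

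Yun, Oh, Jeon, and Poor \cite{Yun} studied this setting and proposed FedSpar, which uses top-$S$ sparsification, quantization after a random rotation, and error feedback. They assume a $\beta$-smooth global loss $F$ with initial gap $\Delta$, and stochastic gradients with second moment at most $G^2$. Modeling the rotated entries as Gaussian, they obtain \cite[Theorem~1]{Yun}
\begin{align}\label{eq:source}
\frac1T\sum_{t=1}^T\E\|\nabla F(\bs w^{(t)})\|^2\le\frac{\Delta+2\beta G^2}{\sqrt T}+\frac{16K^2\beta^2G^2(1-\bar\zeta)}{M^2\bar\zeta^2T},
\end{align}
where $\bar\zeta\le C_1$ is the worst contraction factor among the devices. The leading term does not improve with $M$. The second term is set by the weakest link alone and grows with $G$.

Error feedback \cite{EF} has been analyzed under partial participation in \cite{FedEF,SAPEF}. Under full participation and bounded heterogeneity, NEOLITHIC \cite{NEOLITHIC} is optimal up to logarithmic factors for worst-case compressors. Methods that track the local gradients, such as EF21-PP \cite{EF21}, SCAFCOM \cite{SCAFCOM}, and DASHA-PP \cite{DASHA}, tolerate arbitrary heterogeneity. The bounds in \cite{FedEF,NEOLITHIC,EF21,SCAFCOM,DASHA}, however, use a common compression parameter and scale with the smoothness constants of the \emph{local} losses. Those constants are unrestricted in \cite{Yun}. Unbiased quantization \cite{QSGD,Induced} does not need them, but it multiplies the leading term by a compression penalty.

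Converse results are of two main kinds. For non-convex losses, the bounds in \cite{NEOLITHIC,Shadowheart,Tyurin} apply to zero-respecting algorithms that use a prescribed compressor; among them, \cite{Shadowheart} allows unequal link speeds with identically distributed data. Bounds for general quantizers are available for convex optimization \cite{Acharya} and for mean estimation \cite{Suresh}, including estimation of a common Gaussian mean with unequal budgets \cite{CaiWei}. To our knowledge, no earlier result determines the optimal rate in the setting of \eqref{eq:source}.

In this paper, we determine this rate with a framework called \emph{FL via modular residual coding (FedMRC)} and a matching converse. Our contributions are as follows.
\begin{itemize}
\item We improve \eqref{eq:source} under weaker assumptions (Theorem~\ref{thm:upper}). In terms of rounds, the cost of gradient noise falls by a factor $M$, and the cost of compression falls by a factor of order at least $\sqrt K$. Every transmitted bit is counted, and no Gaussian approximation is used.

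\item We show that neither bounded heterogeneity nor local smoothness is needed. The devices encode their gradients modulo a common number, and the PS decodes only the sum. This idea is due to K\"orner and Marton \cite{KM}. It was developed for real sources in \cite{KP} and used with random rotations for secure aggregation in \cite{Bonawitz}. We combine it with a one-number estimate of the scale and prove a convergence rate.

\item We prove a converse for every capacity profile, with no logarithmic gap (Theorem~\ref{thm:lower}). Its main new component is a lower bound for interactively estimating the average of correlated vectors (Lemma~\ref{lem:est}). A $K\log K$ barrier was known for scalar modular sums \cite{Buhrman}; Lemma~\ref{lem:est} gives a per-entry bound for lossy estimation with unequal budgets. We embed it in a hard loss that follows the chain constructions of \cite{Carmon,Arjevani} and the chain-and-workspace design of \cite{XiaYuan}.
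\end{itemize}

{\em Notation:} Vectors and matrices are in boldface, and $\|\cdot\|$ is the Euclidean norm. For a random vector, $\rms{\bs a}=(\E\|\bs a\|^2)^{1/2}$. The residue of $a$ modulo $\Lambda$ in $[-\Lambda/2,\Lambda/2)$ is $[a]_\Lambda$, taken entrywise for vectors. We write $a\asymp b$ for equality up to universal constant factors. Mutual information is measured in nats. Auxiliary symbols are local to each appendix.

\section{System Model}\label{sec:model}
The PS seeks a stationary point of $F=\frac1K\sum_{k=1}^KF_k$, where each $F_k:\mathbb R^N\to\mathbb R$ is differentiable. Training starts at $\bs w^{(1)}=\bs 0$. The set $\mathcal K_t$ of participants in round $t$ is a uniformly random set of $M$ devices, drawn independently in each round. Let $p=M/K$. We order the devices so that
\[
0<C_1\le\cdots\le C_K\le1,
\]
and take each $C_kN$ to be an integer. As in \cite{Yun}, the downlink is unconstrained. Hence, all parties know the \emph{public record}, which consists of a shared random seed, the participant sets drawn so far, and all earlier messages. Round $t$ of a \emph{protocol} has two parts.
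\begin{itemize}
\item {\bf Global update process:} The PS chooses $\bs w^{(t)}$ as any function of the public record.
\item {\bf Local update process:} Each device $k\in\mathcal K_t$ computes one stochastic gradient of $F_k$ at $\bs w^{(t)}$. It sends $C_kN$ bits, which may be any function of the public record and of all the gradients it has computed.
\end{itemize}
After round $T$, the PS outputs a function $\hat{\bs w}$ of the public record. Its error is $\E\|\nabla F(\hat{\bs w})\|^2$. Choosing $\hat{\bs w}$ uniformly among the iterates gives the left side of \eqref{eq:source}. One gradient per participation is also the case covered by \cite[Theorem~1]{Yun}.

\section{Federated Learning via Modular Residual Coding (FedMRC)}
FedMRC holds the model fixed during an \emph{epoch} and then takes one gradient step. An epoch consists of a sampling phase, a scale phase, and a coding phase, each of $R$ rounds. The design parameters are $R$, an index $m\in\{1,\ldots,K\}$, a clipping margin $r_0$, a learning rate $\eta$, and an initial gradient bound $\Gamma_1$. They are chosen in Sec.~\ref{sec:analysis}. Throughout, let
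\[
A=256,\qquad P=\lceil3\log_2(AKT)\rceil,\qquad S_k=C_kN-P.
\]
We assume $C_1N\ge2P$, so that a $P$-bit header takes at most half of a message.

\subsection{Compression and Error Feedback Strategy of FedMRC}\label{sec:code}
Suppose that device $k$ must convey a vector $\bs z_k$ whose norm is at most a public radius $r$. It initializes a residual $\bs e=\bs z_k$. Whenever it participates in the coding phase, it takes a fresh Haar-distributed orthogonal matrix $\bs U$ from the shared seed, independently of the other devices, and computes
\[
\bs s=\frac1{\sqrt{S_k}}\bs U^{\sf T}\big[{\rm sign}(\bs U\bs e)_1,\ldots,{\rm sign}(\bs U\bs e)_{S_k},0,\ldots,0\big]^{\sf T},\qquad a=\bs s^{\sf T}\bs e,
\]
where ${\rm sign}(0)=1$. It then updates $\bs e\leftarrow\bs e-a\bs s$. This update is an orthogonal projection, so $\|\bs e\|$ never increases and $a\in[0,r]$. The device sends the $S_k$ signs and a $P$-bit number $\hat a$ with $|\hat a-a|\le2^{-P}r$.

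The single step is a partial version of DRIVE \cite{DRIVE}. Repeated compression of the residual at a fixed model comes from \cite{NEOLITHIC}, and the bias correction below adapts that of \cite{He} to random participation.

\subsection{Reconstruction Strategy of FedMRC}
Let $\bs\theta$ be uniform on the unit sphere of $\mathbb R^N$, and define
\[
\zeta_k=\frac1{S_k}\E\Big(\sum_{i\le S_k}|\theta_i|\Big)^2,\qquad q_k=(1-p\zeta_k)^R,\qquad\omega_k=\frac{q_k}{1-q_k}.
\]
The PS estimates $\bs z_k$ by
\begin{align}\label{eq:decode}
\hat{\bs z}_k=\frac1{1-q_k}\sum\hat a\,\bs s,
\end{align}
where the possibly empty sum runs over the messages of device $k$ in the coding phase.

\subsection{Aggregation Strategy of FedMRC}\label{sec:agg}
Let $\bs w$ be the current model, and let $\Gamma>0$ be a public bound on $\|\nabla F(\bs w)\|$. Device $k$ forms $\bs x_k$ by averaging its gradients from the sampling phase together with the gradient from its first participation after that phase. There are two ways to aggregate these vectors.

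\subsubsection{Direct aggregation, used if $m\ge2$}
The $m-1$ weakest devices are ignored. For $k\ge m$, the input $\bs z_k$ is the projection of $\bs x_k$ onto the centered ball of radius $r=\Gamma+r_0$. The PS computes
\begin{align}\label{eq:direct}
\hat{\bs g}=\frac1{K-m+1}\sum_{k=m}^K\hat{\bs z}_k.
\end{align}

\subsubsection{Modular aggregation, used if $m=1$}
A vector $\bs\gamma\sim\mathcal N(\bs0,\bs I_N)$ and a Haar orthogonal matrix $\bs V$ are drawn from the shared seed. At its first participation in the scale phase, device $k$ sends $[\bs\gamma^{\sf T}\bs x_k/K]_{A\Gamma}$, rounded to a $P$-bit number $\hat y_k$ with error at most $2^{-P}A\Gamma$. If some device does not report, the PS sets $\hat{\bs g}=\bs0$. Otherwise, it announces
\begin{align}\label{eq:scale}
\rho=\Big|\Big[\sum_k\hat y_k\Big]_{A\Gamma}\Big|+2^{-P}KA\Gamma,\qquad r=A^2\rho,\qquad\Lambda=\frac r{\sqrt N}.
\end{align}
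Device $k$ encodes $\bs z_k=[\bs V\bs x_k/K]_\Lambda$, whose norm is at most $r$ however large $\bs x_k$ is. The PS computes
\begin{align}\label{eq:modular}
\hat{\bs g}=\bs V^{\sf T}\Big[\sum_{k=1}^K\hat{\bs z}_k\Big]_\Lambda.
\end{align}
The individual gradients are lost in this process. Their average can still be estimated, because $\rho$ tracks its norm and few of its rotated entries wrap around.

\subsection{Summary}
The framework is summarized in {\bf Procedure~\ref{alg}}. Training stops after $T$ rounds, possibly within an epoch, and $\bs w^{(t)}$ denotes the model of the epoch that contains round $t$.

\begin{algorithm}[h]
\caption{The FedMRC Framework}\label{alg}
\small
\begin{algorithmic}[1]
\State $\bs w_1=\bs0$
\For{epoch $i=1,2,\ldots$, with $\bs w=\bs w_i$ and $\Gamma=\Gamma_i$}
\State Sampling phase: participants accumulate stochastic gradients at $\bs w_i$
\State Scale phase: if $m=1$, the PS collects the $\hat y_k$ and computes \eqref{eq:scale}
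\State Coding phase: participants $k\ge m$ encode $\bs z_k$ as in Sec.~\ref{sec:code}
\State The PS applies \eqref{eq:decode} and forms $\hat{\bs g}_i$ as in Sec.~\ref{sec:agg}
\State $\bs w_{i+1}=\bs w_i-\eta\hat{\bs g}_i$ and $\Gamma_{i+1}=\Gamma_i+\frac12\|\hat{\bs g}_i\|$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis and Optimality of FedMRC}\label{sec:analysis}
In this section, we bound the error of FedMRC and then show that no protocol improves on it by more than a constant factor.

\subsection{Convergence Analysis}
We use the following assumptions.

{\em Assumption 1:} The global loss $F$ is $\beta$-smooth, and $F(\bs0)-\inf F\le\Delta$.

{\em Assumption 2:} Each stochastic gradient of $F_k$ uses a fresh independent sample, is unbiased, and has variance at most $\sigma^2$.

{\em Assumption 3:} For some $H\in(0,\infty]$ with $H\ge\sigma$, we have $\|\nabla F_k(\bs w)-\nabla F(\bs w)\|\le H$ for all $k$ and $\bs w$.

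Assumption 3 is void for $H=\infty$. The assumptions of \cite{Yun} imply ours with $\sigma=G$ and $H=2G$.

For a target accuracy $0<\varepsilon\le H/2$, define the integer $m$ and the real number $n>0$ by
\begin{align}\label{eq:mn}
m=\max\Big\{1,\Big\lceil\frac{K\varepsilon}H\Big\rceil\Big\},\qquad\sum_{k=m}^K\frac1{e^{nC_k}-1}=m^2.
\end{align}
The sum decreases from $\infty$ to $0$ as $n$ grows, so $n$ is unique. Up to constants, it is the mean number of uploads per device needed for one gradient step. The rate is governed by
\begin{align}\label{eq:T}
\mathcal T(\varepsilon)=\frac{\beta\Delta}{\varepsilon^2}\Big(1+\frac{\sigma^2}{M\varepsilon^2}+\frac KM\,n\Big),
\end{align}
which is decreasing in $\varepsilon$. We run FedMRC with $m$ from \eqref{eq:mn} and
\begin{align}\label{eq:param}
R=\Big\lceil\frac{\sigma^2}{M\varepsilon^2}+\frac{154\,n}p\Big\rceil,\qquad r_0=H+\frac{\sigma^2}\varepsilon,\qquad\eta=\frac1{2\beta},\qquad\Gamma_1=\sqrt{2\beta\Delta}.
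\end{align}
The margin $r_0$ is used only if $m\ge2$, in which case $H$ is finite.

\begin{lem}\label{lem:code}
We have $\omega_k\le1/(e^{pRC_k/\pi}-1)$. Moreover, for fixed inputs with $\|\bs z_k\|\le r$,
\begin{align}\label{eq:code}
\rms{\sum_{k=m}^K(\hat{\bs z}_k-\bs z_k)}\le\Big(2\sum_{k=m}^K\omega_k\|\bs z_k\|^2\Big)^{1/2}+2^{-P}rR\sum_{k=m}^K(1+\omega_k).
\end{align}
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:code}.\end{IEEEproof}

\begin{lem}\label{lem:epoch}
Suppose that Assumptions 2--3 hold, the parameters satisfy \eqref{eq:mn} and \eqref{eq:param}, and $R\le T$. If an epoch starts with $\Gamma\ge\|\nabla F(\bs w)\|$, then conditionally on the past,
\[
\rms{\hat{\bs g}-\nabla F(\bs w)}\le\frac12\|\nabla F(\bs w)\|+6\varepsilon+\frac\Gamma{4T}.
\]
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:epoch}.\end{IEEEproof}

\begin{thm}\label{thm:upper}
Suppose that Assumptions 1--3 hold, $0<\varepsilon\le H/2$, $T\ge\mathcal T(\varepsilon)$, and $C_1N\ge2P$. Then FedMRC with \eqref{eq:mn} and \eqref{eq:param} satisfies
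\[
\frac1T\sum_{t=1}^T\E\|\nabla F(\bs w^{(t)})\|^2\le5200\,\varepsilon^2.
\]
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:upper}.\end{IEEEproof}

To compare Theorem~\ref{thm:upper} with \eqref{eq:source}, we give FedSpar its best constant learning rate. The proof in \cite{Yun} then guarantees error $\varepsilon^2$ after a number of rounds of order
\begin{align}\label{eq:tuned}
\frac{\beta\Delta}{\varepsilon^2}\Big(\frac{G^2}{\varepsilon^2}+\frac KM\cdot\frac G{\bar\zeta\varepsilon}\Big).
\end{align}
With $H=2G$, equation \eqref{eq:mn} and the inequality $\ln(1+x)\le\sqrt x$ give
\[
n\le\frac1{C_1}\ln\Big(1+\frac K{m^2}\Big)\le\frac1{C_1}\min\Big\{\frac{2G}{\sqrt K\,\varepsilon},\ \ln(1+K)\Big\}.
\]
Thus, \eqref{eq:T} divides the first term of \eqref{eq:tuned} by $M$ and the second by at least $\sqrt K/2$. It also reduces the order of the second term from $\varepsilon^{-3}$ to $\varepsilon^{-2}$.

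\subsection{Minimax Optimality}
The next lemma shows that order $n/p$ rounds can be needed even to estimate a single average.

\begin{lem}\label{lem:est}
There are universal constants $\delta,\pi_0\in(0,1/4)$ with the following property. Let $m,n$ satisfy \eqref{eq:mn}, and let $d=\lceil N/2\rceil$. There are random vectors $\bs h_1,\ldots,\bs h_K\in\mathbb R^d$ with average $\bs u\sim\mathcal N(\bs0,\bs I_d/d)$ and $\|\bs h_k-\bs u\|\le3K/m$ for all $k$, such that the following holds whenever
\[
R_0\le\frac n{23p},\qquad d\ge3K\ln(R_0+1).
\]
Give $\bs h_k$ to device $k$, and let the devices communicate in any way for $R_0$ rounds over the network of Sec.~\ref{sec:model}. Let the PS then list $R_0$ vectors. With probability at least $\pi_0$, all of them are at distance more than $2\delta$ from $\bs u$.
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:est}.\end{IEEEproof}

\begin{thm}\label{thm:lower}
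There are universal constants $c_1,c_2>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0\triangleq\min\{H/2,\sqrt{\beta\Delta}\}$ and $\kappa=\beta\Delta/\varepsilon^2$. Suppose that
\[
T\le\mathcal T(\varepsilon),\qquad N\ge c_1(K+\kappa^2)\ln(2\kappa T).
\]
Then, for every protocol, there is an instance satisfying Assumptions 1--3 and $\sup_{\bs w}\|\nabla F(\bs w)\|\le\sqrt{\beta\Delta}$ on which
\[
\E\|\nabla F(\hat{\bs w})\|^2\ge c_2\,\varepsilon^2.
\]
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:lower}.\end{IEEEproof}

\begin{cor}\label{cor}
Let $T\ge\mathcal T(\varepsilon_0)$, $C_1N\ge2P$, and $N\ge c_3(K+T^2)\ln(2T)$ for a sufficiently large universal constant $c_3$. Define $\varepsilon_T=\inf\{\varepsilon:\mathcal T(\varepsilon)\le T\}$. Then
\[
\inf_{\rm protocols}\ \sup_{\rm instances}\ \E\|\nabla F(\hat{\bs w})\|^2\asymp\varepsilon_T^2,
\]
where the instances range over Assumptions 1--3. If $\beta\Delta\le G^2$, the same formula with $\sigma=G$ and $H=2G$ holds over the instances allowed in \cite{Yun}.
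\end{cor}
\begin{IEEEproof}
Apply Theorem~\ref{thm:upper} at $\min\{2\varepsilon_T,\varepsilon_0\}$ and Theorem~\ref{thm:lower} at $\varepsilon_T/2$, where $\kappa\le4T$. For the last claim, apply Theorem~\ref{thm:lower} with $(\varepsilon,\sigma,H,\Delta)$ replaced by $(\varepsilon/4,G/4,G/2,\Delta/16)$. This leaves $m$, $n$, $\kappa$, and $\mathcal T$ unchanged. The resulting stochastic gradients have second moment at most $(G/4)^2+(G/4+G/2)^2\le G^2$.
\end{IEEEproof}

{\bf Remark 1 (Larger Capacities):} The proof of Theorem~\ref{thm:lower} does not use $C_k\le1$. If only $C_k\le32$ is assumed, Theorem~\ref{thm:upper} can be applied to $\min\{C_k,1\}$, which increases $n$ by a factor of at most $32$.

\section{Rates in Representative Scenarios}
We now evaluate \eqref{eq:T} in the two communication scenarios considered in \cite{Yun}.

\subsection{Homogeneous Communication Scenario}
If $C_k=C$ for all $k$, then $n=C^{-1}\ln(1+(K-m+1)/m^2)$. Hence,
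\[
\mathcal T(\varepsilon)\asymp\frac{\beta\Delta}{\varepsilon^2}\Bigg[1+\frac{\sigma^2}{M\varepsilon^2}+\frac K{MC}\ln\Big(1+\min\Big\{K,\frac{H^2}{K\varepsilon^2}\Big\}\Big)\Bigg].
\]
The last term in brackets has three regimes. For $\varepsilon\ge H/\sqrt K$, it has order $H^2/(MC\varepsilon^2)$, as with unbiased quantization. Between $H/\sqrt K$ and $H/K$, it grows logarithmically. For $\varepsilon\le H/K$, it stays at order $K\ln(1+K)/(MC)$, independently of the heterogeneity. Theorem~\ref{thm:lower} shows that this logarithm cannot be removed.

If every local loss is $\beta$-smooth and gradients are exact, DASHA-PP \cite{DASHA} attains a communication term of order $\sqrt K/(MC)$. This is consistent with Theorem~\ref{thm:lower}, whose local losses can be much less smooth than their average. It follows that the stronger assumption is essential for that rate.

\subsection{Heterogeneous Communication Scenario}
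For a general profile, \eqref{eq:T} does not involve the $m-1$ weakest links. In particular, a single poor link has no effect on the rate as long as $\varepsilon>H/K$, whereas it determines the second term of \eqref{eq:source}. Since $e^x-1\ge x$, we also have
\[
\frac KM\,n\le\frac{H^2}{M\varepsilon^2}\cdot\frac1K\sum_{k=m}^K\frac1{C_k}.
\]
Thus, the remaining links enter this bound through their harmonic mean.

Now let $H=\infty$, so that $m=1$, and put $\Xi=\max_k\ln(1+k)/C_k$. The first $k$ terms in \eqref{eq:mn} give $k/(e^{nC_k}-1)\le1$, so $n\ge\Xi$. At $n=2\Xi$, the sum is at most $\sum_{k\ge1}1/((k+1)^2-1)<1$, so $n\le2\Xi$. Under the conditions of Corollary~\ref{cor}, the minimax error for unrestricted heterogeneity is therefore
\[
\varepsilon_T^2\asymp\sqrt{\frac{\beta\Delta\sigma^2}{MT}}+\frac{K\beta\Delta}{MT}\max_k\frac{\ln(1+k)}{C_k}.
\]

\section{Conclusion}
We have shown that one scalar equation in the uplink capacities determines the minimax rate of FL with a smooth global loss. FedMRC attains this rate, and it requires no bound on the local gradients or their smoothness. Some cases remain open. The converse assumes a large dimension and gradients evaluated at the broadcast model, so it does not cover multiple local steps. For the bounded-gradient class of \cite{Yun}, our upper bound holds for all $\beta$, $\Delta$, and $G$, but we have proved it tight only when $\beta\Delta\le G^2$. Finally, nearly homogeneous data with $H<\sigma$ may admit a faster rate.

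\appendices
\section{Proof of Lemma~\ref{lem:code}}\label{app:code}
Writing a standard Gaussian vector in polar form gives $\sqrt{2/\pi}\le\sqrt N\,\E|\theta_1|$. By Jensen's inequality, $\zeta_k\ge2S_k/(\pi N)\ge C_k/\pi$. Also, $\zeta_k\le S_k/N<1$. The bound on $\omega_k$ follows from $q_k\le e^{-pR\zeta_k}$.

Consider one encoding step with residual $\bs e$. The law of $a\bs s$ is invariant under orthogonal maps that fix $\bs e$, so its mean is parallel to $\bs e$. Moreover, $\bs e^{\sf T}\E[a\bs s]=\E a^2=\zeta_k\|\bs e\|^2$. Hence,
\[
\E[\bs e-a\bs s]=(1-\zeta_k)\bs e,\qquad\E\|\bs e-a\bs s\|^2=(1-\zeta_k)\|\bs e\|^2.
\]
Let device $k$ participate $\nu_k$ times in the coding phase, and put $\alpha_k=(1-\zeta_k)^{\nu_k}$. Then $\E\alpha_k=q_k$. Given the schedule, the final residuals $\bs e_k$ are independent, with means $\alpha_k\bs z_k$ and second moments $\alpha_k\|\bs z_k\|^2$.

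First suppose that $\hat a=a$. Then $\hat{\bs z}_k-\bs z_k=(q_k\bs z_k-\bs e_k)/(1-q_k)$. Let $\tilde{\bs z}_k=\bs z_k/(1-q_k)$ and $\Sigma_{kl}={\rm Cov}(\alpha_k,\alpha_l)$. The law of total variance gives
\[
\E\Big\|\sum_k(\hat{\bs z}_k-\bs z_k)\Big\|^2=\sum_k\E[\alpha_k-\alpha_k^2]\,\|\tilde{\bs z}_k\|^2+\sum_{k,l}\Sigma_{kl}\,\tilde{\bs z}_k^{\sf T}\tilde{\bs z}_l.
\]
Two distinct devices participate together in a round with probability at most $p^2$. Thus, $\E[\alpha_k\alpha_l]\le q_kq_l$ and $\Sigma_{kl}\le0$ for $k\ne l$. Positive semidefiniteness of $\Sigma$ then implies
\[
\sum_{k\ne l}|\Sigma_{kl}|\,\|\tilde{\bs z}_k\|\|\tilde{\bs z}_l\|\le\sum_k\Sigma_{kk}\|\tilde{\bs z}_k\|^2.
\]
The mean squared error is therefore at most $2\sum_k(q_k-q_k^2)\|\tilde{\bs z}_k\|^2=2\sum_k\omega_k\|\bs z_k\|^2$. Rounding does not affect the residuals, and it changes $\hat{\bs z}_k$ by at most $2^{-P}rR(1+\omega_k)$. This proves \eqref{eq:code}.

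\section{Proof of Lemma~\ref{lem:epoch}}\label{app:epoch}
Write $\bs g=\nabla F(\bs w)$ and $\bs g_k=\nabla F_k(\bs w)$. Since $154>49\pi$, Lemma~\ref{lem:code} gives $\omega_k\le1/(e^{49nC_k}-1)$. For $x>0$, we have $e^{49x}-1\ge\max\{49,e^{48x}\}(e^x-1)$. If $m=1$, then \eqref{eq:mn} forces $e^{nC_k}\ge2$ for all $k$. Hence,
\begin{align}\label{eq:omega}
\sum_{k\ge m}\omega_k\le\frac{m^2}{49},\qquad\text{and}\qquad\sum_k\omega_k\le2^{-48}=A^{-6}\ \text{ if }m=1.
\end{align}
In both cases, the last term of \eqref{eq:code} is at most $2^{-P}rT\cdot2K^2\le2r/(A^3KT)$.

We may regard the last sample in $\bs x_k$ as drawn in advance. Then every $\bs x_k$ is defined and is independent of the schedule after the sampling phase. Given the sampling schedule, the vectors $\bs x_k-\bs g_k$ are independent and centered, with variance at most $\sigma^2$. A binomial variable $\nu$ with parameters $(R,p)$ satisfies $\E[1/(1+\nu)]\le1/(pR)$. Therefore,
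\begin{align}\label{eq:sample}
\E\|\bs x_k-\bs g_k\|^2\le\frac{\sigma^2}{pR}\le K\varepsilon^2.
\end{align}

\emph{Direct aggregation.} Here $\sigma\le H<K\varepsilon$, $m\le2K\varepsilon/H$, and $K'\triangleq K-m+1\ge K/2$. Also, $r\le\Gamma+2K^2\varepsilon$. We bound three errors.

First, the vectors $\bs g_k-\bs g$ sum to zero, so
\[
\Big\|\frac1{K'}\sum_{k\ge m}\bs g_k-\bs g\Big\|\le\frac{(m-1)H}{K'}\le2\varepsilon.
\]
Second, $\|\bs g_k\|\le r-\sigma^2/\varepsilon$. Hence, $\|\bs z_k-\bs g_k\|\le\|\bs x_k-\bs g_k\|$ and $\|\bs z_k-\bs x_k\|\le(\|\bs x_k-\bs g_k\|-\sigma^2/\varepsilon)_+$. Since $(x-b)_+\le x^2/b$ for $b>0$, the bias of $\bs z_k$ given the sampling schedule is at most $\varepsilon$; it is zero if $\sigma=0$. Conditional independence and \eqref{eq:sample} give
\[
\E\Big\|\frac1{K'}\sum_{k\ge m}(\bs z_k-\bs g_k)\Big\|^2\le\varepsilon^2+\frac{K\varepsilon^2}{K'}\le3\varepsilon^2.
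\]
Third, $\rms{\bs z_k}\le\|\bs g\|+2H$. By \eqref{eq:code} and \eqref{eq:omega},
\[
\rms{\frac1{K'}\sum_{k\ge m}(\hat{\bs z}_k-\bs z_k)}\le\frac{2\sqrt2}7(\|\bs g\|+4\varepsilon)+\frac4{A^3}\Big(\frac\Gamma T+2\varepsilon\Big).
\]
Adding the three root-mean-square errors proves the claim for \eqref{eq:direct}.

\emph{Modular aggregation.} Let $\bs x=\frac1K\sum_k\bs x_k$. By \eqref{eq:sample}, $\rms{\bs x-\bs g}\le\varepsilon$. Let $\tilde{\bs g}$ be the estimate \eqref{eq:modular} that results if all the $\hat y_k$ are delivered. A report is missing with probability at most $K(1-p)^R\le\sum_k\omega_k\le A^{-6}$. Thus,
\begin{align}\label{eq:split}
\rms{\hat{\bs g}-\bs g}\le\rms{\tilde{\bs g}-\bs x}+\varepsilon+A^{-3}\|\bs g\|.
\end{align}
The map $y\mapsto|[y]_{A\Gamma}|$ is the distance to $A\Gamma\mathbb Z$, so it is $1$-Lipschitz. It follows from \eqref{eq:scale} that
\begin{align}\label{eq:rho}
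|[\bs\gamma^{\sf T}\bs x]_{A\Gamma}|\le\rho\le|\bs\gamma^{\sf T}\bs x|+\Gamma/T.
\end{align}
Put $\bs e=\sum_k(\hat{\bs z}_k-\bs z_k)$. By \eqref{eq:code}, \eqref{eq:omega}, and \eqref{eq:rho},
\[
\rms{\bs e}\le4A^{-3}\rms r\le\frac4A\Big(\rms{\bs x}+\frac\Gamma T\Big).
\]

Let $\bs a=\bs V\bs x$, so that $\bs V\tilde{\bs g}=[\bs a+\bs e]_\Lambda$. Define $o_i=|a_i|\,\mathbf1\{|a_i|>\Lambda/4\}$. We claim that
\begin{align}\label{eq:wrap}
|[a_i+e_i]_\Lambda-a_i|\le3|e_i|+2o_i.
\end{align}
If $|a_i|\le\Lambda/4$ and $|e_i|<\Lambda/4$, the left side equals $|e_i|$. In all other cases, it is at most $2|a_i|+|e_i|$, and either $|a_i|=o_i$ or $|a_i|\le|e_i|$.

It remains to bound $\bs o$. The matrix $\bs V$ is independent of $(\bs x,\rho)$, and $\E[\sum_ia_i^4\mid\bs x,\rho]\le3\|\bs x\|^4/N$. Using $o_i^2\le16a_i^4/\Lambda^2$, we obtain
\[
\E[\|\bs o\|^2\mid\bs x,\rho]\le\|\bs x\|^2\min\Big\{1,\frac{48\|\bs x\|^2}{A^4\rho^2}\Big\}.
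\]
Suppose that $\|\bs x\|\le2\Gamma$. Except with conditional probability $1/A+16/A^2$, we have $\|\bs x\|/A\le|\bs\gamma^{\sf T}\bs x|<A\Gamma/2$, and then $\rho\ge\|\bs x\|/A$ by \eqref{eq:rho}. Hence,
\[
\E[\|\bs o\|^2\mid\bs x]\le\Big(\frac1A+\frac{64}{A^2}\Big)\|\bs x\|^2\le\frac2A\|\bs x\|^2.
\]
If instead $\|\bs x\|>2\Gamma$, then $\|\bs o\|\le\|\bs x\|\le2\|\bs x-\bs g\|$. Together, these give $\rms{\bs o}\le\sqrt{2/A}\rms{\bs x}+2\varepsilon$.

Since $12/A+2\sqrt{2/A}\le1/4$, inequality \eqref{eq:wrap} yields
\[
\rms{\tilde{\bs g}-\bs x}\le\frac14(\|\bs g\|+\varepsilon)+4\varepsilon+\frac\Gamma{4T}.
\]
Substitution into \eqref{eq:split} proves the claim.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Assumption 1 gives $\|\nabla F(\bs0)\|^2\le2\beta\Delta$. By smoothness and induction, $\Gamma_i\ge\|\bs g_i\|$, where $\bs g_i=\nabla F(\bs w_i)$. Also, $T\ge\mathcal T(\varepsilon)$ implies $\beta\Delta R/T\le154\varepsilon^2$. If $T\le3R$, the model does not move, and the error is at most $2\beta\Delta\le6\beta\Delta R/T\le924\varepsilon^2$.

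Suppose that $T>3R$, and let $J=\lceil T/(3R)\rceil$. For the analysis, complete the last epoch. Smoothness and $\eta=1/(2\beta)$ give
\begin{align}\label{eq:descent}
4\beta\big(F(\bs w_{i+1})-F(\bs w_i)\big)\le-\|\bs g_i\|^2-\tfrac12\|\hat{\bs g}_i\|^2+\|\hat{\bs g}_i-\bs g_i\|^2.
\end{align}
By Lemma~\ref{lem:epoch} and $(a+b+c)^2\le2a^2+4b^2+4c^2$,
\[
\E\|\hat{\bs g}_i-\bs g_i\|^2\le\tfrac12\E\|\bs g_i\|^2+144\varepsilon^2+\frac{\E\Gamma_i^2}{4T^2}.
\]
In particular, all second moments are finite by induction. Since $\Gamma_i^2\le4\beta\Delta+\frac J2\sum_{l\le J}\|\hat{\bs g}_l\|^2$ and $J\le T$,
\[
\sum_{i\le J}\frac{\Gamma_i^2}{4T^2}\le\beta\Delta+\frac18\sum_{i\le J}\|\hat{\bs g}_i\|^2.
\]
Summing \eqref{eq:descent} therefore yields $\sum_{i\le J}\E\|\bs g_i\|^2\le10\beta\Delta+288J\varepsilon^2$. Each epoch has at most $3R$ rounds, and $3RJ\le2T$. The average over the rounds is thus at most
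\[
30\beta\Delta R/T+576\varepsilon^2\le5200\,\varepsilon^2.
\]

\section{Proof of Lemma~\ref{lem:est}}\label{app:est}
We give groups of devices independent masks with random base-four digits. For each group, we find a digit about which little is communicated. We then show that the uncertainties in these digits cannot cancel in the sum.

\emph{Step 1: Grouping.} Put $t_k=nC_k$. We construct disjoint groups $g$ of devices, with sizes $a_g\le m$ and totals $\tau_g=\sum_{k\in g}t_k$, such that
\begin{align}\label{eq:groups}
\sum_ga_g^2e^{-\tau_g}\ge e^{-4}m^2.
\end{align}
If $t_m\le4/m$, the single group $\{1,\ldots,m\}$ suffices. Otherwise, we use the devices $k\ge m$.

Each such device with $t_k\ge1$ forms its own group and contributes $e^{-t_k}\ge\frac1{2e}(e^{t_k}-1)^{-1}$. For $i\ge0$, let $\mathcal I_i$ be the set of devices $k\ge m$ with $2^{-i-1}\le t_k<2^{-i}$. It is empty unless $2^i<m/4$. From $\mathcal I_i$, form $\lfloor|\mathcal I_i|/2^i\rfloor$ groups of size $2^i$. These have $\tau_g\le1$, so they contribute at least
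\[
e^{-1}\big(2^i|\mathcal I_i|-4^i\big)\ge e^{-1}\Big(\frac12\sum_{k\in\mathcal I_i}\frac1{e^{t_k}-1}-4^i\Big).
\]
The sum of $4^i$ over $2^i<m/4$ is at most $m^2/12$. By \eqref{eq:mn}, the total contribution is at least $e^{-1}(m^2/2-m^2/12)$. This proves \eqref{eq:groups}.

\emph{Step 2: The distribution.} Let $b_g=2\tau_g/23$ and $L_g=\lceil4(b_g+1)\rceil$. In $R_0$ rounds, group $g$ sends $pR_0N\sum_{k\in g}C_k\le db_g$ bits in expectation. Draw independent uniform vectors $\bs s_{g,\ell}\in\{\pm1\}^d$ and an independent $\bs Z\sim\mathcal N(\bs0,m^2\bs I_d)$. Define
\[
\bs v_g=\sum_{\ell=0}^{L_g-1}4^{-\ell}\bs s_{g,\ell},\qquad\bs Y=\sum_ga_g\bs v_g-\bs Z,\qquad\bs h_k=\frac{K\bs v_{g(k)}-\bs Y}{m\sqrt d}.
\]
Here $g(k)$ is the group of device $k$, and $\bs v_{g(k)}=\bs0$ if it has none. The average of the $\bs h_k$ is $\bs u=\bs Z/(m\sqrt d)$. Each entry of $\bs v_g$ has magnitude at most $4/3$, so $\|\bs h_k-\bs u\|\le8K/(3m)$. Note that $\bs v_g$ determines its digits.

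\emph{Step 3: Two information bounds.} Fix the shared seed. Let $\Pi$ consist of the schedule, then $\bs Y$, and then all messages in order. Add $\bs0$ to the list of the PS, and let $\hat{\bs u}$ be the listed vector closest to $\bs u$. Let $\Pi'$ be $\Pi$ together with the index of $\hat{\bs u}$. The entropy of this index is at most $\ln(R_0+1)\le d/(3K)$.

For a group $g$, define $O_g=(\bs Y,(\bs v_{g'})_{g'\ne g})$ and $c_{g,\ell}=(\bs s_{g,0},\ldots,\bs s_{g,\ell-1})$. The capacity bound for a Gaussian channel gives
\begin{align}\label{eq:gauss}
I(\bs v_g;O_g\mid c_{g,\ell})=I(\bs v_g;a_g\bs v_g-\bs Z\mid c_{g,\ell})\le\frac{8d}{15}\cdot\frac{a_g^216^{-\ell}}{m^2}.
\end{align}
The inputs of all devices outside $g$ are functions of $O_g$. Given $O_g$ and the schedule, $\Pi$ is therefore determined by the messages of group $g$. Using \eqref{eq:gauss} with $\ell=0$, we obtain
\[
I(\bs v_g;O_g,\Pi')\le\frac{8d}{15}+db_g+\frac d3\le d(b_g+1).
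\]
By the chain rule over the $L_g$ digits, there is a deterministic level $\ell_g\le4b_g+4$ with
\begin{align}\label{eq:info1}
I(\bs s_g;O_g,\Pi'\mid c_g)\le d/4,
\end{align}
where $\bs s_g=\bs s_{g,\ell_g}$ and $c_g=c_{g,\ell_g}$. Put $\eta_g=a_g4^{-\ell_g}$. Since $8\ln16<23$, inequality \eqref{eq:groups} gives
\begin{align}\label{eq:W}
W\triangleq\sum_g\eta_g^2\ge16^{-4}\sum_ga_g^2e^{-\tau_g}\ge16^{-4}e^{-4}m^2.
\end{align}

Next, we use the standard fact that public discussion cannot increase conditional mutual information (see, e.g., \cite{AC}). Indeed, the chain rule gives $I(X;X'\mid U,\varphi(X,U))\le I(X;X'\mid U)$ for any function $\varphi$. The schedule is independent of the inputs. Every later component of $\Pi$ is a function of the earlier components and of either $\bs v_g$ or $O_g$. Applying the fact repeatedly, and then adding the index, we get from \eqref{eq:gauss} that
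\begin{align}\label{eq:info2}
I(\bs s_g;O_g\mid c_g,\Pi')\le I(\bs v_g;O_g\mid c_g,\Pi')\le\frac{8d}{15}\cdot\frac{\eta_g^2}{m^2}+\frac d{3K}.
\end{align}

\emph{Step 4: Nearly orthogonal test vectors.} For random vectors in $\mathbb R^d$, let $\langle\bs a,\bs b\rangle_*=\E[\bs a^{\sf T}\bs b]/d$, with norm $\|\cdot\|_*$. Let $\mathcal F_{g,i}$ be generated by $\Pi'$, $c_g$, and the first $i-1$ entries of $\bs s_g$. Define
\[
(\bs\mu_g)_i=\E[(\bs s_g)_i\mid\mathcal F_{g,i}],\qquad(\tilde{\bs\mu}_g)_i=\E[(\bs s_g)_i\mid\mathcal F_{g,i},O_g],
\]
and put $\bs\psi_g=\bs s_g-\tilde{\bs\mu}_g$ and $\bs\phi_g=\tilde{\bs\mu}_g-\bs\mu_g$. By Pinsker's inequality, the squared difference between the means of two laws on $\{\pm1\}$ is at most twice their divergence. The chain rule over the entries, \eqref{eq:info1}, and \eqref{eq:info2} thus give
\begin{align}\label{eq:pinsker}
\|\tilde{\bs\mu}_g\|_*^2\le\frac12,\qquad\|\bs\phi_g\|_*\le\frac{2\eta_g}m+\frac1{\sqrt K}.
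\end{align}

Let $\bs e=m\sqrt d(\bs u-\hat{\bs u})=\sum_ga_g\bs v_g-\bs Y-m\sqrt d\,\hat{\bs u}$. It is square integrable because $\|\bs u-\hat{\bs u}\|\le\|\bs u\|$. Fix $g$ and $i$, and condition on $(\mathcal F_{g,i},O_g)$. Then $e_i$ equals a constant plus $\eta_g((\bs s_g)_i+\varrho)$, where the finer digits contribute $|\varrho|\le1/3$. The variable $(\bs\psi_g)_i$ has conditional mean zero. Both $(\bs\psi_g)_i(\bs s_g)_i$ and $|(\bs\psi_g)_i|$ have conditional mean $1-(\tilde{\bs\mu}_g)_i^2$. Therefore,
\begin{align}\label{eq:corr}
\langle\bs e,\bs\psi_g\rangle_*\ge\frac23\eta_g\big(1-\|\tilde{\bs\mu}_g\|_*^2\big)\ge\frac{\eta_g}3.
\end{align}

For $g'\ne g$, the vector $\bs\psi_{g'}+\bs\phi_{g'}=\bs s_{g'}-\bs\mu_{g'}$ is a function of $(O_g,\Pi')$. It is thus orthogonal to $\bs\psi_g$. For $g'=g$, its inner product with $\bs\psi_g$ is $\|\bs\psi_g\|_*^2\le1$. Setting $\bs\psi=\sum_g\eta_g\bs\psi_g$ and $\bs\phi=\sum_g\eta_g\bs\phi_g$, we obtain $\langle\bs\psi+\bs\phi,\bs\psi\rangle_*\le W$. Hence, $\|\bs\psi\|_*^2\le W+\|\bs\phi\|_*\|\bs\psi\|_*$. Together with \eqref{eq:pinsker} and $\sum_g\eta_g\le\sqrt{KW}$, this gives
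\[
\|\bs\psi\|_*\le\sqrt W+\|\bs\phi\|_*\le2\sqrt W+\frac{2W}m.
\]

\emph{Step 5: The estimation error.} By \eqref{eq:corr}, $\langle\bs e,\bs\psi\rangle_*\ge W/3$. The Cauchy--Schwarz inequality and \eqref{eq:W} yield
\[
\rms{\bs u-\hat{\bs u}}=\frac{\|\bs e\|_*}m\ge\frac1{6(1+m/\sqrt W)}\ge\frac1{12000}.
\]
Let $c_*=12000^{-2}$. Since $\E\|\bs u-\hat{\bs u}\|^4\le\E\|\bs u\|^4\le3$, the Paley--Zygmund inequality gives $\Pr(\|\bs u-\hat{\bs u}\|^2>c_*/2)\ge c_*^2/12$. The lemma follows with $2\delta=\sqrt{c_*/2}$ and $\pi_0=c_*^2/12$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We build a loss with $D$ stages. As in \cite{XiaYuan}, a hidden center in a separate block of coordinates must be located before the chain can advance. Here, locating that center is the problem of Lemma~\ref{lem:est}.

\emph{Step 1: The loss functions.} Write a point as $(\bs x,\bs\xi)\in\mathbb R^{N-d}\times\mathbb R^d$, with $d=\lceil N/2\rceil$. The data of stage $j\le D$ are a direction $\bs z_j\in\mathbb R^{N-d}$ and vectors $\bs h_{j,1},\ldots,\bs h_{j,K}\in\mathbb R^d$ with average $\bs u_j$. The $\bs z_j$ are orthonormal.

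Fix the following smooth functions on $\mathbb R$.
\begin{itemize}
\item $\chi$ is nonincreasing, equals $1$ on $(-\infty,1]$, and equals $0$ on $[2,\infty)$. Put $\theta=\frac\pi2(1-\chi)$.
\item $\Psi$ satisfies $\Psi(0)=0$ and $0\le\Psi'\le1$. Its derivative is $1$ on $(-\infty,-1]\cup[1,2]$ and $0$ on $[-\frac12,\frac12]\cup[3,\infty)$.
\item $\Phi(y)=4+2\arctan y$. Thus, $\Phi>0$, and $\Phi'\ge1$ on $[-1,1]$.
\end{itemize}
Let ${\rm cut}_r(\bs x)=\chi(\|\bs x\|/r)\bs x$. This map is the identity on the ball of radius $r$ and has norm at most $2r$. Its first and second derivatives have operator norms at most $c_0$ and $c_0/r$, for a universal $c_0\ge1$. Let ${\rm hub}_r\ge0$ be the Huber function, which vanishes at $\bs0$ and whose gradient is the projection onto that ball.

With $r_1=2c_0+3$, and with $r_2$ and $A_0$ chosen below, define
\begin{align*}
y_j&=\bs z_j^{\sf T}{\rm cut}_{r_2}(\bs x),\qquad\lambda_j(\bs y)=\cos^2\theta(y_j)\prod_{l<j}\sin^2\theta(y_l),\\
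Q(\bs y,\bs\xi)&=-\sum_{j=1}^D\lambda_j(\bs y)\Big\{\bs u_j^{\sf T}{\rm cut}_{r_1}(\bs\xi)+\chi\big(\|\bs\xi-\bs u_j\|/\delta\big)\Phi(y_j)\Big\},\\
f_0&=\tfrac14{\rm hub}_{r_2}(\bs x)+{\rm hub}_{r_1}(\bs\xi)-A_0\sum_{j=1}^D\Psi(y_j),\qquad f=f_0+Q.
\end{align*}
We call the second term in braces the $j$-th \emph{gate}. For $1\le k\le K$, obtain $f_k$ from $f$ by replacing $\bs u_j$ with $\bs h_{j,k}$ in the first term in braces only. Then $f=\frac1K\sum_{k=1}^Kf_k$.

\begin{lem}\label{lem:hard}
There are universal constants $A_0$ and $L$, and a radius $r_2\asymp\sqrt D$, such that the following hold whenever all $\|\bs u_j\|\le2$.
\begin{enumerate}
\item[(i)] $f$ is $L$-smooth, $f(\bs0)-\inf f\le LD$, and $\|\nabla f\|\le L\sqrt D$.
\item[(ii)] $\|\nabla f-\nabla f_0\|\le L$, and $\|\nabla f_k-\nabla f\|\le L\max_j\|\bs h_{j,k}-\bs u_j\|$ for $k\ge1$.
\item[(iii)] $\|\nabla f\|\ge\delta$ at every point with $|y_D|<1$.
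\end{enumerate}
\end{lem}
\begin{IEEEproof}
We first bound the derivatives of the weights $\lambda_j$ uniformly in $D$. Put $\theta_l=\theta(y_l)$, and consider the unit vector $\bs\psi=\bigotimes_{l=1}^D(\cos\theta_l,\sin\theta_l)$. The weight $\lambda_j$ is the sum of the squares of those entries of $\bs\psi$ whose first cosine factor is in position $j$. In particular, $\sum_j\lambda_j\le1$.

The first partial derivatives of $\bs\psi$ in the angles are orthonormal. So are the mixed second derivatives, while $\partial^2\bs\psi/\partial\theta_l^2=-\bs\psi$. Along a unit-speed line in $\bs y$, we therefore have
\[
\|\dot{\bs\psi}\|\le\sup|\theta'|,\qquad\|\ddot{\bs\psi}\|\le\sup|\theta''|+3\sup|\theta'|^2.
\]
It follows that $\sum_j|\dot\lambda_j|\le2\|\dot{\bs\psi}\|$ and $\sum_j|\ddot\lambda_j|\le2\|\ddot{\bs\psi}\|+2\|\dot{\bs\psi}\|^2$ are bounded by universal constants. The expressions in braces and their first two derivatives are also universally bounded. Hence, $Q$ and its first two derivatives in $(\bs y,\bs\xi)$ are bounded by a universal constant $L_0$.

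Set $A_0=L_0+2$ and $r_2=12c_0A_0\sqrt D$. The function $Q-A_0\sum_j\Psi(y_j)$ has gradient $\mathcal O(\sqrt D)$ and Hessian $\mathcal O(1)$ in $(\bs y,\bs\xi)$. The second derivative of ${\rm cut}_{r_2}$ is $\mathcal O(1/\sqrt D)$. The chain rule now gives the smoothness and gradient bounds in (i), and the gap is at most $3A_0D+2L_0$. Part (ii) follows from the bounds on $\nabla Q$, $\sum_j\lambda_j$, and $\sum_j|\dot\lambda_j|$.

For (iii), if $\|\bs x\|\ge r_2$, then $\|\nabla_{\bs x}f\|\ge r_2/4-c_0(A_0\sqrt D+L_0)\ge1$. Otherwise,
\begin{align}\label{eq:dir}
\bs z_j^{\sf T}\nabla_{\bs x}f=y_j/4-A_0\Psi'(y_j)+\partial Q/\partial y_j.
\end{align}
This is at most $-1$ if $y_j\in(-\infty,-1]\cup[1,2]$. We may thus assume that every $y_l$ lies in $(-1,1)\cup(2,\infty)$. Let $j$ be the first index with $|y_j|<1$. Near this point, $\lambda_j=1$ and the other weights vanish. Three cases remain.
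\begin{itemize}
\item If $\|\bs\xi\|\ge r_1$, the gate vanishes nearby, and $\|\nabla_{\bs\xi}f\|\ge r_1-2c_0\ge1$.
\item If $\|\bs\xi\|<r_1$ and $\|\bs\xi-\bs u_j\|\ge\delta$, then $\nabla_{\bs\xi}f=b(\bs\xi-\bs u_j)$ with $b\ge1$, since $\chi'\le0$ and $\Phi>0$.
\item If $\|\bs\xi-\bs u_j\|<\delta$, then \eqref{eq:dir} is at most $1/4-\Phi'(y_j)\le-3/4$.
\end{itemize}
In each case, $\|\nabla f\|\ge\delta$.
\end{IEEEproof}

\emph{Step 2: Scaling and the random instance.} Let $\gamma^2=\pi_0/200$, $a=\gamma\varepsilon/L$, and $D=\lfloor\kappa/\gamma^2\rfloor$. Since $\kappa\ge1$, we have $\pi_0D\ge100\kappa$. Define
\[
F_k(\bs w)=\frac{La^2}\beta f_k\Big(\frac{\beta\bs w}{La}\Big).
\]
Then $\nabla F_k=a\nabla f_k$ at corresponding points. By Lemma~\ref{lem:hard}(i), Assumption 1 holds and $\|\nabla F\|\le\sqrt{\beta\Delta}$ whenever all $\|\bs u_j\|\le2$. From now on, we use the rescaled coordinates.

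Choose $D$ disjoint blocks of $d'=\lfloor(N-d)/D\rfloor$ coordinates of $\bs x$. Let $\bs z_j$ have independent uniform entries $\pm1/\sqrt{d'}$ on block $j$ and zeros elsewhere. Put
\[
X=\max\Big\{\frac np,\frac{\sigma^2}{M\varepsilon^2}\Big\},\qquad R_0=\min\{T,\lfloor X/23\rfloor\}.
\]
The rest of the instance depends on which term attains $X$.
\begin{itemize}
\item {\bf Case I} ($X=n/p$): Draw $(\bs h_{j,k})_k$ from Lemma~\ref{lem:est}, independently for each $j$ and of the directions. Gradients are exact. If all $\|\bs u_j\|\le2$, Lemma~\ref{lem:hard}(ii) bounds the heterogeneity by $3\gamma\varepsilon K/m\le H$.
\item {\bf Case II} ($X>n/p$): Set all $\bs h_{j,k}=\bs0$, so that $f_k=f$. Following \cite{Arjevani}, use the stochastic gradient $\nabla f_0+(B/q)\nabla(f-f_0)$, where $B$ is a fresh Bernoulli variable with mean $q=\varepsilon^2/(\varepsilon^2+\sigma^2)$. After scaling, its variance is at most $a^2L^2(1-q)/q\le\sigma^2$.
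\end{itemize}
The chi-square tail bound gives $\Pr(\max_j\|\bs u_j\|>2)\le De^{-d/2}$. For large $c_1$, the instance thus satisfies Assumptions 1--3 and the gradient bound except with probability $0.1$.

\emph{Step 3: An idealized run.} Regard $\hat{\bs w}$ as the query of round $T+1$, and extend the protocol arbitrarily after that. The idealized run starts in stage $1$. In stage $j\le D$, gradients are computed after deleting all summands with index greater than $j$. In addition, the following rules apply.
\begin{itemize}
\item In Case I, the stage ends with the first round whose query satisfies $\|\bs\xi-\bs u_j\|\le2\delta$. In its earlier rounds, we also delete gate $j$ and replace $y_j$ by zero. The answer to device $k$ then involves only $\bs h_{j,k}$ and the data of earlier stages.
\item In Case II, the stage ends with the first round in which some participant has $B=1$. In its earlier rounds, we also delete $\Psi(y_j)$. The answers then involve only the data of earlier stages.
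\end{itemize}

Suppose that a query in stage $j$ satisfies
\begin{align}\label{eq:hidden}
|y_l|<1/2\quad\text{for all }l\ge j.
\end{align}
Near this query, $\theta(y_j)=0$, $\lambda_l=0$ for $l>j$, and $\Psi(y_l)=0$ for $l\ge j$. If $\|\bs\xi-\bs u_j\|>2\delta$, gate $j$ vanishes nearby as well. Hence, the idealized answer equals the true answer.

The idealized run does not use $\bs z_l$ before answering the last query of stage $l$. Thus, the event that round $t$ lies in a stage $j\le l$, and the query on that event, do not depend on $\bs z_l$. Since $\|{\rm cut}_{r_2}(\bs x)\|\le2r_2$, Hoeffding's inequality shows that \eqref{eq:hidden} fails in one of the first $T+1$ rounds with probability at most
\[
2D(T+1)\exp\Big(-\frac{d'}{32r_2^2}\Big).
\]
As $r_2^2\asymp D\asymp\kappa$, this is at most $0.1$ for large $c_1$. Outside this event, induction shows that the true and idealized runs have the same output.

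\emph{Step 4: Duration of the stages.} Call a stage \emph{long} if it never starts or does not end within its first $R_0$ rounds. At the start of stage $j$, condition on the shared seed, the past schedule and noise, and the data of earlier stages. These determine the memories of all devices. The data of stage $j$ and the future schedule and noise retain their original laws.

In Case I, continue for $R_0$ rounds with the answers prescribed before the end of the stage. This is a communication scheme in which device $k$ has input $\bs h_{j,k}$. The stage is long exactly when none of its $R_0$ queries has $\|\bs\xi-\bs u_j\|\le2\delta$. For large $c_1$, we have $d\ge3K\ln(T+1)$, so Lemma~\ref{lem:est} shows that this has probability at least $\pi_0$. In Case II, the stage is long with probability at least $1-qMR_0\ge22/23\ge\pi_0$.

The number of long stages therefore stochastically dominates a binomial variable with parameters $(D,\pi_0)$. By Chebyshev's inequality, it is at least $\pi_0D/2\ge50\kappa$, except with probability $4/(\pi_0D)\le0.04$. Finishing all stages then takes at least $50\kappa(R_0+1)$ rounds. This exceeds $T$, because either $R_0=T$ or
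\[
T\le\mathcal T(\varepsilon)\le\kappa(1+2X)\le47\kappa(R_0+1).
\]

Combining the three failure probabilities, with probability at least $0.76$ the instance is admissible and the true output satisfies $|y_D|<1/2$. On this event, Lemma~\ref{lem:hard}(iii) gives $\|\nabla F(\hat{\bs w})\|\ge a\delta$. By averaging, some fixed admissible instance has
\[
\E\|\nabla F(\hat{\bs w})\|^2\ge\frac{a^2\delta^2}2=\frac{\gamma^2\delta^2}{2L^2}\,\varepsilon^2,
\]
which proves the theorem.

\begin{thebibliography}{99}
\bibitem{McMahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in {\em Proc. AISTATS}, 2017.
\bibitem{Yun} J. Yun, Y. Oh, Y.-S. Jeon, and H. V. Poor, ``Communication-efficient federated learning over capacity-limited wireless networks,'' arXiv:2307.10815, 2023.
\bibitem{EF} S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi, ``Error feedback fixes SignSGD and other gradient compression schemes,'' in {\em Proc. ICML}, 2019.
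\bibitem{FedEF} X. Li and P. Li, ``Analysis of error feedback in federated non-convex optimization with biased compression,'' arXiv:2211.14292, 2022.
\bibitem{SAPEF} D. K. Redie, R. Arablouei, and S. Werner, ``SA-PEF: Step-ahead partial error feedback for efficient federated learning,'' arXiv:2601.20738, 2026.
\bibitem{NEOLITHIC} X. Huang, Y. Chen, W. Yin, and K. Yuan, ``Lower bounds and nearly optimal algorithms in distributed learning with communication compression,'' in {\em Proc. NeurIPS}, 2022.
\bibitem{EF21} I. Fatkhullin, I. Sokolov, E. Gorbunov, Z. Li, and P. Richt\'arik, ``EF21 with bells \& whistles: Six algorithmic extensions of modern error feedback,'' arXiv:2110.03294, 2021.
\bibitem{SCAFCOM} X. Huang, P. Li, and X. Li, ``Stochastic controlled averaging for federated learning with communication compression,'' in {\em Proc. ICLR}, 2024.
\bibitem{DASHA} A. Tyurin and P. Richt\'arik, ``A computation and communication efficient method for distributed nonconvex problems in the partial participation setting,'' in {\em Proc. NeurIPS}, 2023.
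\bibitem{QSGD} D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, ``QSGD: Communication-efficient SGD via gradient quantization and encoding,'' in {\em Proc. NIPS}, 2017.
\bibitem{Induced} S. Horv\'ath and P. Richt\'arik, ``A better alternative to error feedback for communication-efficient distributed learning,'' arXiv:2006.11077, 2020.
\bibitem{Shadowheart} A. Tyurin, M. Pozzi, I. Ilin, and P. Richt\'arik, ``Shadowheart SGD: Distributed asynchronous SGD with optimal time complexity under arbitrary computation and communication heterogeneity,'' in {\em Proc. NeurIPS}, 2024.
\bibitem{Tyurin} A. Tyurin, ``Proving the limited scalability of centralized distributed optimization via a new lower bound construction,'' arXiv:2506.23836, 2025.
\bibitem{Acharya} J. Acharya, C. L. Canonne, P. Mayekar, and H. Tyagi, ``Information-constrained optimization: Can adaptive processing of gradients help?'' arXiv:2104.00979, 2021.
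\bibitem{Suresh} A. T. Suresh, F. X. Yu, S. Kumar, and H. B. McMahan, ``Distributed mean estimation with limited communication,'' in {\em Proc. ICML}, 2017.
\bibitem{CaiWei} T. T. Cai and H. Wei, ``Distributed Gaussian mean estimation under communication constraints: Optimal rates and communication-efficient algorithms,'' arXiv:2001.08877, 2020.
\bibitem{KM} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' {\em IEEE Trans. Inf. Theory}, vol. 25, no. 2, 1979.
\bibitem{KP} D. Krithivasan and S. S. Pradhan, ``Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function,'' {\em IEEE Trans. Inf. Theory}, vol. 55, no. 12, 2009.
\bibitem{Bonawitz} K. Bonawitz, F. Salehi, J. Kone\v{c}n\'y, B. McMahan, and M. Gruteser, ``Federated learning with autotuned communication-efficient secure aggregation,'' in {\em Proc. Asilomar Conf. Signals, Syst., Comput.}, 2019.
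\bibitem{Buhrman} H. Buhrman, W. van Dam, P. H{\o}yer, and A. Tapp, ``Multiparty quantum communication complexity,'' {\em Phys. Rev. A}, vol. 60, no. 4, 1999.
\bibitem{Carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' {\em Math. Program.}, vol. 184, 2020.
\bibitem{Arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' {\em Math. Program.}, vol. 199, 2023.
\bibitem{XiaYuan} Y. Xia and X.-T. Yuan, ``On global joint lower bounds in zeroth-order nonconvex optimization,'' arXiv:2610.19652, 2026.
\bibitem{DRIVE} S. Vargaftik, R. Ben-Basat, A. Portnoy, G. Mendelson, Y. Ben-Itzhak, and M. Mitzenmacher, ``DRIVE: One-bit distributed mean estimation,'' in {\em Proc. NeurIPS}, 2021.
\bibitem{He} Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan, ``Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression,'' arXiv:2305.07612, 2023.
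\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``Common randomness in information theory and cryptography---Part I: Secret sharing,'' {\em IEEE Trans. Inf. Theory}, vol. 39, no. 4, 1993.
\end{thebibliography}
\end{document}
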